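# EXACT RATES FOR SOLVING VARIATIONAL INEQUALITIES BY SUBPROBLEMS OF BOUNDED ASYMMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract** Many algorithms solve a variational inequality through a sequence of simpler ones over the same feasible set. We determine how fast such algorithms can be when they are deterministic, have no other access to the set, and use subproblems of bounded asymmetry. The subproblem mappings are strongly monotone and locally Lipschitz. They may be nonlinear, arbitrarily ill-conditioned, and chosen adaptively. Asymmetry is defined by an inequality along closed curves; for a matrix with symmetric part $S$ and skew part $K$ it equals $\|S^{-1/2}KS^{-1/2}\|$. For a rotation through an angle $\theta<\pi/2$ in dimension $4N+2$, the best worst-case relative error after $N$ subproblems of asymmetry at most $\tan\alpha$, $0\le\alpha<\theta$, is exactly
$$\left(\frac{\sin\frac{\theta-\alpha}{2}}{\cos\frac{\theta+\alpha}{2}}\right)^{N}.$$
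A splitting algorithm attains this linear rate for every 1-Lipschitz mapping that is strongly monotone with modulus $\cos\theta$. In a fixed dimension, for a strongly monotone $C^2$ mapping $F$, we also find the exact threshold for R-superlinear convergence on all closed convex sets. The permitted asymmetry must be at least that of $F'(x)$ on the hyperplane orthogonal to $F(x)$, at every $x$ with $F(x)\ne0$.

## 1 INTRODUCTION

Let $F$ map $\mathbb R^n$ into itself, and let $C\subset\mathbb R^n$ be nonempty, closed and convex. The variational inequality problem VIP$(F,C)$ asks for a point $x^*$ with
$$x^*\in C,\qquad \langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C .$$
We call a mapping *admissible* if it is strongly monotone and locally Lipschitz on $\mathbb R^n$. For such a mapping the solution exists and is unique. Write $P_C$ for the projection onto $C$, and $r(x)=\|x-P_C[x-F(x)]\|$ for the residual. If $\mu$ is the modulus of $F$, and $L$ is a Lipschitz constant on a set containing $x$ and $x^*$, the standard error bound [3] reads
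$$\|x-x^*\|\le (1+L)\,r(x)/\mu . \tag{1.1}$$

Solodov [15] proved global convergence for a class of algorithms which solve a subproblem VIP$(G_k,C)$, extract a separating hyperplane from its solution, and then project. The class contains a projection method, a minimization method derived from [4], a splitting method and a Josephy–Newton method. Earlier schemes based on such subproblems appear in [2, 13]. In [15, Section 4] the Newton method is made superlinearly convergent, while for the minimization method only a linear rate is obtained.

We ask what rate is possible with the best choice of subproblems and the best use of their solutions. Some restriction is needed, since the choice $G_1=F$ solves the problem at once. We restrict the asymmetry of $G_k$, that is, how far the subproblem is from being a minimization problem.

For an admissible $G$, define its *asymmetry* $\operatorname{as}(G)$ as the least $h\ge0$ such that
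$$\left|\int_0^{2\pi}\langle G(x(s)),x'(s)\rangle\,ds\right|\le h\int_0^{2\pi}\langle (G\circ x)'(s),x'(s)\rangle\,ds \tag{1.2}$$
for every Lipschitz $2\pi$-periodic curve $x(\cdot)$. If there is no such $h$, the asymmetry is infinite.

Gradients have asymmetry zero, whatever their conditioning. Adding the locally Lipschitz gradient of a convex function to $G$ does not increase $\operatorname{as}(G)$. Positive scaling leaves it unchanged, and so does an invertible change of variables $G\mapsto A^\top G(A\,\cdot)$. The next lemma relates it to familiar quantities.

**Lemma 1.1** *Let $G$ be admissible and $0\le\alpha<\pi/2$.*

*(a) If $G(x)=(S+K)x+c$ with $S$ symmetric and $K$ skew, then $\operatorname{as}(G)=\|S^{-1/2}KS^{-1/2}\|$.*

*(b) We have $\operatorname{as}(G)\le\tan\alpha$ if, for all $x$ and $y$,*
$$\|x-y-(G(x)-G(y))\|\le\tan(\alpha/2)\,\|x-y+G(x)-G(y)\| . \tag{1.3}$$

*(c) Condition (1.3) holds if $G$ is 1-Lipschitz and strongly monotone with modulus $\cos\alpha$.*

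**Proof** For $2\pi$-periodic Lipschitz curves $a$ and $b$, Wirtinger's inequality gives
$$\left|\int\langle b,a'\rangle\right|\le\|b'\|_{L^2}\|a'\|_{L^2}. \tag{1.4}$$

In (a) we may assume that $S=I$. The two integrals in (1.2) are then $\int\langle Kx,x'\rangle$ and $\int\|x'\|^2$, so (1.4) gives $\operatorname{as}(G)\le\|K\|$. If $K\ne0$, equality holds for a circle in an invariant plane on which $K$ attains its norm.

In (b) put $g=\tan(\alpha/2)$, $a=x+G(x)$ and $b=x-G(x)$ along the curve. Then $\|b'\|\le g\|a'\|$ almost everywhere. The left side of (1.2) is $\frac12|\int\langle b,a'\rangle|\le\frac g2\int\|a'\|^2$. The integral on the right is
$$\tfrac14\int(\|a'\|^2-\|b'\|^2)\ge\tfrac{1-g^2}{4}\int\|a'\|^2 .$$
It remains to note that $2g/(1-g^2)=\tan\alpha$.

In (c) put $u=x-y$ and $v=G(x)-G(y)$. Then $\|u\|^2+\|v\|^2\le2\langle u,v\rangle/\cos\alpha$. This rearranges to $(1+\cos\alpha)\|u-v\|^2\le(1-\cos\alpha)\|u+v\|^2$, which is (1.3). □

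A subproblem of positive asymmetry has no objective function, so its solutions on different sets cannot be compared through optimal values. Our lower bounds use the following geometric fact instead. Move a hyperplane around a loop and solve the subproblem in each position. Unless the hyperplane becomes redundant, there is a position in which its velocity at the solution is at most $\operatorname{as}(G)$ times its acceleration there.

We first record a regularity property. Suppose that the projectors onto affine subspaces $E_t$ depend in a $C^1$ way on a parameter $t$. Then the solution $z_t$ of VIP$(G,E_t)$ is locally Lipschitz in $t$. Indeed, it is locally bounded by strong monotonicity. The residual of $z_{t'}$ in the problem on $E_t$ is the norm of $(P_{E_{t'}}-P_{E_t})[z_{t'}-G(z_{t'})]$, which is $O(\|t-t'\|)$, and (1.1) applies.

**Lemma 1.2** *Let $G$ be admissible with $\operatorname{as}(G)\le h<\infty$, and let $E$ be an affine subspace. Let $\ell_s(x)=\langle n(s),x\rangle-c(s)$ be affine functions, each nonconstant on $E$, whose coefficients are $C^2$ and $2\pi$-periodic in $s$. Let $z(s)$ solve* VIP$(G,\{x\in E:\ell_s(x)=0\})$. *Then there is an $s$ such that either $z(s)$ solves* VIP$(G,E)$, *or*
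$$|\dot\ell_s(z(s))|\le h\,|\ddot\ell_s(z(s))| , \tag{1.5}$$
*where dots denote derivatives in $s$ with $x$ held fixed.*

**Proof** Put $b(s)=\dot\ell_s(z(s))$ and $a(s)=\ddot\ell_s(z(s))$. There is a unique scalar $\nu(s)$ for which $G(z(s))-\nu(s)n(s)$ is normal to $E$. The functions $z$, $b$ and $\nu$ are periodic and Lipschitz. If $\nu$ or $b$ has a zero we are done, so assume that neither has.

Differentiating $\ell_s(z(s))=0$ and the definition of $b$, we obtain, almost everywhere,
$$\langle n,z'\rangle=-b,\qquad \langle n',z'\rangle=b'-a .$$
Since $z'$ is parallel to $E$, it follows that
$$\langle G(z),z'\rangle=-\nu b,\qquad \langle (G\circ z)',z'\rangle=\nu b\left(\frac{b'}{b}-\frac{\nu'}{\nu}-\frac ab\right).$$
Let $W=\int_0^{2\pi}|\nu b|>0$, and reparametrize the curve by $t(s)=\frac{2\pi}{W}\int_0^s|\nu b|$. As $\nu b$ has constant sign, (1.2) for the reparametrized curve gives
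$$W\le \frac{hW}{2\pi}\left|\int_0^{2\pi}\left(\frac{b'}{b}-\frac{\nu'}{\nu}-\frac ab\right)ds\right| .$$
The logarithmic derivatives integrate to zero. Hence $h\int_0^{2\pi}|a/b|\ge2\pi$, and (1.5) holds for some $s$. □

The closest lower bounds that we know of concern oracles of a prescribed form. First-order and Euclidean proximal methods for saddle point problems are treated in [12, 17]. Park and Ryu [14] find the exact complexity of querying one unknown contraction or resolvent. Han et al. [6] do so for Euclidean projections onto two affine subspaces. Here the method knows $F$ completely and designs a new nonlinear, nonsymmetric subproblem at every step.

Several ideas below are borrowed. The hard sets are built by the resisting-oracle method [11]. Detecting asymmetry on a field of hyperplanes by closed curves goes back to Ville's cycles in consumer theory [7]. The recursion in Section 2 was suggested by rational approximation with prescribed poles [16], and the anisotropic boxes in Section 4 by sub-Riemannian geometry [10].

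Section 2 proves the lower bound on the linear rate. Section 3 shows that it is attained, and applies it to the methods of [15] and to monotone problems. Section 4 determines when superlinear convergence is possible.

## 2 GENERAL FRAMEWORK AND THE LOWER BOUND

By a *method* we mean any instance of the following scheme.

**Algorithm 2.1** The mapping $F$ is given. For $k=1,2,\dots$ perform two steps.

*Subproblem step.* As a function of $F$ and the previous answers, choose one of the following.

- (V) An admissible mapping $G_k$. The answer is the solution $z^k$ of VIP$(G_k,C)$.
- (M) A proper, lower semicontinuous, strongly convex function $f_k:\mathbb R^n\to(-\infty,+\infty]$. The answer is its minimizer $z^k$ over $C$, or "infeasible" if $f_k\equiv+\infty$ on $C$.

*Output step.* As a function of $F$ and the first $k$ answers, choose $x^k\in\mathbb R^n$.

Subproblems of type (M) are counted as having asymmetry zero. They are included to cover projections onto the intersection of $C$ with a halfspace. Memory is unlimited, and all computations involving only $F$ are free. In particular, linesearches, derivatives and resolvents of $F$ cost nothing.

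The restriction is that $C$ is reached only through the subproblems, as it is in [15]. Approaches that work with an algebraic description of $C$, such as interior point methods or the reformulation in [1], are outside the framework.

We shall use the following evident property repeatedly.

**(R)** *If $C\subset D$, and the answer to a subproblem over $D$ is "infeasible" or is a point of $C$, then it is also the answer over $C$.*

Identify $\mathbb R^{2d}$ with $\mathbb C^d$, so that $\langle u,v\rangle=\operatorname{Re}u^*v$. For $0<\theta<\pi/2$ let
$$F_\theta(x)=e^{i\theta}x .$$
This mapping is 1-Lipschitz, has modulus $\cos\theta$, and has asymmetry $\tan\theta$. For $|\varphi|\le\theta$ define
$$\rho(\varphi)=\frac{\sin\frac{\theta-\varphi}{2}}{\cos\frac{\theta+\varphi}{2}}
=\frac{\tan\frac\theta2-\tan\frac\varphi2}{1-\tan\frac\theta2\tan\frac\varphi2}
=\frac{w(\theta)-w(\varphi)}{w(\theta)+w(\varphi)}, \tag{2.1}$$
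where $w(\varphi)=\sec\varphi+\tan\varphi$. The function $\rho$ is decreasing, and $\rho(\theta)=0$. The sum-to-product formulas give
$$\cos\theta+\rho(\varphi)\sin(\theta+\varphi)=\cos\varphi,\qquad
\sin(\theta-\varphi)-\rho(\varphi)\cos\theta=\rho(\varphi)\cos\varphi . \tag{2.2}$$

**Theorem 1** *Let $N\ge1$, $n=4N+2$, $0<\theta<\pi/2$ and $\alpha_1,\dots,\alpha_N\in[0,\theta)$. Consider any method for $F_\theta$ whose $k$-th subproblem has asymmetry at most $\tan\alpha_k$, for $k\le N$. There is an affine subspace $C\subset\mathbb R^n$ such that the solution $x^*$ of* VIP$(F_\theta,C)$ *is nonzero and*
$$\|x^N-x^*\|\ge\rho(\alpha_1)\cdots\rho(\alpha_N)\,\|x^*\| .$$

**Proof** We work in $\mathbb C^{2N+1}$. In this proof, orthogonality of vectors is meant in the complex sense. We shall choose orthonormal vectors $u_1,\dots,u_{N+1}$ and angles $\varphi_1,\dots,\varphi_{N+1}\in[-\theta,\theta]$. Given these, put
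$$\zeta_j(x)=u_j^*x,\qquad c_j=\sqrt{\cos\varphi_j},\qquad q_0\equiv1,\qquad q_j(x)=-\operatorname{Im}\big(e^{i\varphi_j}\zeta_j(x)\big)/c_j ,$$
and define the real affine subspaces
$$E_k=\{x:\ \operatorname{Re}\zeta_j(x)=c_j\,q_{j-1}(x),\ \ j=1,\dots,k\}.$$
Each equation involves a new coordinate, so $E_k$ is nonempty. The set $E_0$ is the whole space. We shall ensure that:

1. each $u_j$ is orthogonal to all points among the first $j-1$ answers;
2. for $j\le N$, the $j$-th answer is the correct answer over $E_j$, and $|\varphi_j|\le\alpha_j$;
3. if the $j$-th answer is a point $z^j$, then $q_j(z^j)=0$.

By 1 and 3, every equation with index greater than $j$ reads $0=0$ at $z^j$. By 2 and (R), the $j$-th answer is therefore correct over every $E_k$ with $k\ge j$.

*Answering the $k$-th subproblem.* Write $E=E_{k-1}$, $q=q_{k-1}$ and $\alpha=\alpha_k$. Let $\bar z$ be the solution of the subproblem over $E$, with $\bar z=0$ if it is infeasible. Choose a unit vector $u$ orthogonal to $\bar z$, to $u_1,\dots,u_{k-1}$ and to the previous answers. This is possible because these are at most $2k-1$ vectors.

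Suppose first that the subproblem is of type (V). For $s\in\mathbb R$ and $|\varphi|\le\alpha$, let $z(s,\varphi)$ be its solution over
$$\{x\in E:\ \langle e^{is}u,x\rangle=\sqrt{\cos\varphi}\;q(x)\},$$
and put $\zeta(s,\varphi)=(e^{is}u)^*z(s,\varphi)$. This function is continuous, and it is even in $\varphi$.

Apply Lemma 1.2 to $\ell_s(x)=\langle e^{is}u,x\rangle-\sqrt{\cos\alpha}\,q(x)$. This function is nonconstant on $E$, since moving along $e^{is}u$ preserves both $E$ and $q$. At $z(s,\alpha)$ we have $\dot\ell_s=\operatorname{Im}\zeta(s,\alpha)$ and $\ddot\ell_s=-\operatorname{Re}\zeta(s,\alpha)$. The first alternative of the lemma means that $z(s,\alpha)=\bar z$, and then $\zeta(s,\alpha)=0$. In either case we obtain an $s$ with
$$|\operatorname{Im}\zeta(s,\alpha)|\le\tan\alpha\,|\operatorname{Re}\zeta(s,\alpha)| .$$
Fix this $s$ and let $g(\varphi)=\operatorname{Im}(e^{i\varphi}\zeta(s,\varphi))$. Then
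$$g(\alpha)g(-\alpha)=\cos^2\alpha\,(\operatorname{Im}\zeta(s,\alpha))^2-\sin^2\alpha\,(\operatorname{Re}\zeta(s,\alpha))^2\le0 .$$
So $g$ has a zero $\varphi_k\in[-\alpha,\alpha]$. The choices $u_k=e^{is}u$ and $z^k=z(s,\varphi_k)$ satisfy 1–3.

Suppose next that the subproblem is of type (M). Take $\varphi_k=0$. The union over $s$ of the sets $\{x\in E:\langle e^{is}u,x\rangle=q(x)\}$ is the closed set
$$U=\{x\in E:|q(x)|\le|u^*x|\}.$$
If $f_k\equiv+\infty$ on $U$, take $u_k=u$ and answer "infeasible". Otherwise let $z^k$ minimize $f_k$ over $U$. If $|q(z^k)|<|u^*z^k|$, then $z^k$ is a local minimizer over $E$. It then equals $\bar z$, which contradicts $u^*\bar z=0$. Thus $|q(z^k)|=|u^*z^k|$, and we can choose $u_k=e^{is}u$ with $u_k^*z^k=q(z^k)$. This number is real, so 1–3 hold again.

*The final set.* After $N$ answers, choose a unit vector $u$ orthogonal to $u_1,\dots,u_N$ and to all the answers. Put $\varphi_{N+1}=\theta$, $u_{N+1}=\pm u$ and $C=E_{N+1}$. Both signs produce the same answers, and hence the same $x^N$.

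Let $\lambda_1=1$ and $\lambda_{j+1}=\rho(\varphi_j)\lambda_j$, so that $\lambda_{N+2}=0$. We claim that the solution is
$$x^*=\sum_{j=1}^{N+1}\xi_ju_j,\qquad \xi_j=e^{-i\theta}\big(\lambda_j+i\lambda_{j+1}e^{-i\varphi_j}\big)/c_j .$$
By (2.2),
$$\frac{\operatorname{Re}\xi_j}{c_j}=\frac{\lambda_j\cos\theta+\lambda_{j+1}\sin(\theta+\varphi_j)}{\cos\varphi_j}=\lambda_j, \tag{2.3}$$
$$q_j(x^*)=\frac{\lambda_j\sin(\theta-\varphi_j)-\lambda_{j+1}\cos\theta}{\cos\varphi_j}=\lambda_{j+1}. \tag{2.4}$$
Hence $x^*\in C$. Moreover, for every $x$,
$$\langle e^{i\theta}\xi_ju_j,x\rangle=\lambda_j\operatorname{Re}\zeta_j(x)/c_j-\lambda_{j+1}q_j(x). \tag{2.5}$$
For $x\in C$ the sum of (2.5) over $j$ telescopes to $\lambda_1q_0=1$. Thus $\langle F_\theta(x^*),\cdot\rangle$ is constant on $C$, which proves the claim.

Taking $x=x^*$ in (2.5), and using (2.3) and (2.4), we find that $\cos\theta\,|\xi_j|^2=\lambda_j^2-\lambda_{j+1}^2$. Therefore $\|x^*\|^2=1/\cos\theta$, and
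$$|\xi_{N+1}|=\lambda_{N+1}\|x^*\|=\prod_{j=1}^N\rho(\varphi_j)\,\|x^*\|\ge\prod_{j=1}^N\rho(\alpha_j)\,\|x^*\| .$$
The solutions for the two signs have the same norm and are $2|\xi_{N+1}|$ apart. One of them is at distance at least $|\xi_{N+1}|$ from $x^N$. □

## 3 SOME SPECIFIC ALGORITHMS

### 3.1 AN OPTIMAL SPLITTING ALGORITHM

Let $F$ be 1-Lipschitz and strongly monotone with modulus $\cos\theta$, where $0<\theta<\pi/2$. It need not be affine. Put $\gamma=\tan(\theta/2)$. By Lemma 1.1(c), the mapping $\Phi=(I-F)\circ(I+F)^{-1}$ is $\gamma$-Lipschitz.

**Algorithm 3.1** Choose $p^0\in\mathbb R^n$ and angles $\alpha_k\in[0,\theta)$, and put $\gamma_k=\tan(\alpha_k/2)$. For $k=1,2,\dots$ perform two steps.

*Subproblem step.* Define
$$\Psi_k(v)=\frac{\gamma_k}{\gamma}\Phi(v)+\Big(1-\frac{\gamma_k}{\gamma}\Big)p^{k-1},\qquad G_k(x)=(I+\Psi_k)^{-1}(2x)-x,$$
and let $z^k$ solve VIP$(G_k,C)$.

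*Update step.* Set
$$p^k=\frac{\Phi(z^k+G_k(z^k))-\gamma\gamma_k\,(z^k-G_k(z^k))}{1-\gamma\gamma_k}.$$

For $\alpha_k=0$ this is Peaceman–Rachford splitting [9], whose contraction factor $\gamma$ is known [5]. For $F=F_\theta$ the subproblem mapping is $e^{i\alpha_k}x$ plus a constant.

**Theorem 2** *Let $F$ be as above, let $C$ be any nonempty closed convex set, and put $p^*=x^*-F(x^*)$. Each $G_k$ is admissible with $\operatorname{as}(G_k)\le\tan\alpha_k$, and*
$$\|P_C[p^N]-x^*\|\le\|p^N-p^*\|\le\rho(\alpha_1)\cdots\rho(\alpha_N)\,\|p^0-p^*\| .$$
*If $F=F_\theta$ and $p^0=0$, the output $x^N=p^N/(1-e^{i\theta})$ satisfies*
$$\|x^N-x^*\|\le\rho(\alpha_1)\cdots\rho(\alpha_N)\|x^*\|.$$
*Thus the bound of Theorem 1 is exact.*

**Proof** The mapping $\Psi_k$ is $\gamma_k$-Lipschitz, and $\gamma_k<1$. Hence $v\mapsto x=(v+\Psi_k(v))/2$ is a bi-Lipschitz bijection, and
$$x+G_k(x)=v,\qquad x-G_k(x)=\Psi_k(v).$$
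So $G_k$ is Lipschitz and satisfies (1.3) with $\alpha=\alpha_k$. For corresponding differences we have
$$4\langle\Delta G_k,\Delta x\rangle=\|\Delta v\|^2-\|\Delta\Psi_k\|^2\ge(1-\gamma_k^2)\|\Delta x\|^2,$$
so $G_k$ is strongly monotone. Lemma 1.1(b) bounds its asymmetry.

Write $z=z^k$ and $G=G_k$, and set
$$a=\big(\Phi(z+G(z))-p^*\big)/\gamma,\qquad b=z-G(z)-p^* .$$
Adding the variational inequalities for $z$ and $x^*$ gives $\langle G(z)-F(x^*),z-x^*\rangle\le0$. Since $p^*=\Phi(x^*+F(x^*))$, it follows that
$$\|a\|\le\|z-x^*+G(z)-F(x^*)\|\le\|z-x^*-(G(z)-F(x^*))\|=\|b\| .$$
The identity $z-G(z)=\Psi_k(z+G(z))$ and the update rule give
$$b-\gamma_ka=\frac{\gamma-\gamma_k}{\gamma}(p^{k-1}-p^*),\qquad a-\gamma_kb=\frac{1-\gamma\gamma_k}{\gamma}(p^k-p^*).$$
Now
$$\|a-\gamma_kb\|^2-\|b-\gamma_ka\|^2=(1-\gamma_k^2)(\|a\|^2-\|b\|^2)\le0 .$$
By (2.1), $\|p^k-p^*\|\le\rho(\alpha_k)\|p^{k-1}-p^*\|$. The remaining assertions follow from $x^*=P_C[p^*]$, and from $p^*=(1-e^{i\theta})x^*$ when $F=F_\theta$. □

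Let $\kappa=1/\cos\theta$ and $\kappa'=1/\cos\alpha$. By (2.1),
$$\ln(1/\rho(\alpha))=2\operatorname{artanh}\big(w(\alpha)/w(\theta)\big),$$
and $w(\alpha)/w(\theta)$ lies between $\kappa'/(2\kappa)$ and $\kappa'/\kappa$. Suppose that $\kappa'\le\kappa/2$ and $\varepsilon\le1/2$. In the worst case over all dimensions, reducing the error by the factor $\varepsilon$ then takes
$$\Theta\big((\kappa/\kappa')\ln(1/\varepsilon)\big)$$
subproblems of asymmetry at most $\tan\alpha$. By Lemma 1.1, the lower bound covers every subproblem mapping whose ratio $L/\mu$ is at most $\kappa'$ after some linear change of variables. This remains true if an arbitrary locally Lipschitz convex gradient is added to the mapping.

### 3.2 SEPARATION-PROJECTION METHODS

An iteration of [15, Algorithm 14.2] uses $C$ at most three times: to compute the residual, to solve the subproblem, and to project onto $C$ or onto its intersection with a halfspace. The same is true of the accelerated version in [15, Section 4].

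Suppose that the algorithm starts at $P_C[0]$, and that its subproblems are solved exactly and have admissible mappings of asymmetry at most $\tan\alpha<\tan\theta$. The mappings and parameters may be chosen by any rule based on $F$ and the earlier results. By Theorem 1 with $N=3m+1$, the error after $m$ iterations is at least
$$\gamma\,\big(\gamma^2\rho(\alpha)\big)^m\|x^*\|$$
for $F_\theta$ and some affine subspace of dimension $3m+2$ in $\mathbb R^{12m+6}$.

For $F_\theta$, the projection and minimization methods of [15] have $\alpha=0$. The Josephy–Newton subproblem with regularization parameter $\mu_k$ has asymmetry $\sin\theta/(\cos\theta+\mu_k)$. The splitting subproblem has the asymmetry of the part of $F$ that is treated implicitly.

### 3.3 A PROXIMAL METHOD FOR MONOTONE PROBLEMS

Letting $\theta$ approach $\pi/2$ gives a bound for the class of monotone problems.

**Corollary 3.2** *Let $N\ge1$ and $0\le h<\infty$. There is a monotone, linear, 1-Lipschitz mapping $F$ on $\mathbb R^{4N+2}$ with the following property. For every method whose subproblems have asymmetry at most $h$, there is an affine subspace $C$ such that* VIP$(F,C)$ *has a unique solution $x^*\neq0$ and*
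$$r(x^N)\ge\frac{\|x^*\|}{2e\,(2N+1)(2h+1)} .$$

**Proof** Let $\tan\alpha=h$, so that $w(\alpha)\le2h+1$. Choose $\theta$ with $w(\theta)=(2N+1)w(\alpha)$, and take $F=F_\theta$. Then $\rho(\alpha)^N=(N/(N+1))^N\ge1/e$, and $\cos\theta=2w(\theta)/(1+w(\theta)^2)\ge1/w(\theta)$. Combine Theorem 1 with (1.1). □

For $h\ge1$ this order is attained by a known method. If $F$ is monotone and 1-Lipschitz, (1.4) shows that the proximal mapping $F(x)+(x-y)/h$ has asymmetry at most $h$. Kim's accelerated proximal point method [8], started at the origin, solves $N$ such subproblems. The last centre $y$ and the last solution $z$ satisfy $\|z-y\|\le\|x^*\|/N$. Hence $r(z)\le\|x^*\|/(hN)$.

## 4 LIMITS ON SPEEDING UP CONVERGENCE

In Theorem 1 the dimension grows with $N$, so that theorem does not exclude superlinear convergence on each fixed problem. We now fix both $n$ and $F$.

Let $F$ be strongly monotone with modulus $\mu$ and twice continuously differentiable. Denote the symmetric and skew parts of $F'(x)$ by $S(x)$ and $K(x)$. Where $F(x)\ne0$, put
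$$H(x)=\max\{\langle K(x)d_1,d_2\rangle:\ d_j\perp F(x),\ \langle S(x)d_j,d_j\rangle\le1,\ j=1,2\},$$
and let $H_F$ be the supremum of $H(x)$ over these points.

Let $\Pi(x)$ be the orthogonal projector onto $F(x)^\perp$. By Lemma 1.1(a), $H(x)$ is the asymmetry of the positive definite matrix
$$A(x)=\Pi(x)F'(x)\Pi(x)+I-\Pi(x).$$
In particular, $H$ is continuous.

**Theorem 3** *Let $F:\mathbb R^n\to\mathbb R^n$ be strongly monotone and $C^2$, and let $0\le h<\infty$. Consider methods whose subproblems all have asymmetry at most $h$.*

*(a) If $h\ge H_F$, there is such a method for which $\|x^k-x^*\|^{1/k}\to0$ on every nonempty closed convex set $C$. It uses only affine subproblems.*

*(b) If $h<H_F$, there are $\sigma_0>0$ and $\beta\in(0,1)$, depending only on $F$ and $h$, with the following property. For every such method there is a nonempty compact convex set $C$ on which*
$$\|x^k-x^*\|\ge\sigma_0\beta^k\quad\text{for all }k\ge1 .$$

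**Proof of (a)** First project the unique zero of $F$ onto $C$. If that zero lies in $C$, it is the solution. Otherwise $F\neq0$ on $C$.

For $x\in C$ let $x^+$ solve VIP$(F(x)+A(x)(\cdot-x),C)$, a subproblem of asymmetry $H(x)\le h$. Put $m=\min\{\mu,1\}$ and
$$d=x-x^*,\qquad g=\langle F(x^*),d\rangle\ge0,\qquad \Delta=g+m\|d\|^2 .$$
Define $d^+$, $g^+$ and $\Delta^+$ in the same way from $x^+$. Testing the subproblem with $x^*$ gives $\langle F(x)+A(x)(d^+-d),d^+\rangle\le0$. For $x$ near $x^*$ this yields
$$\Delta^+\le\langle(A(x^*)-F'(x^*))d,d^+\rangle+O(\|d\|^2\|d^+\|).$$
The bilinear form on the right vanishes when both arguments are orthogonal to $F(x^*)$. It is therefore $O(g\|d^+\|+\|d\|g^+)$. For small $\|d\|$ the term containing $g^+$ can be absorbed on the left, leaving $\Delta^+=O(\Delta\sqrt{\Delta^+})$. Hence there is a constant $c$ such that $\Delta^+\le c\Delta^2$ whenever $\Delta$ is small enough.

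By [15, Theorem 1 and Section 3.1], there is a method that uses at most three projections onto $C$ per iteration and, from a feasible starting point, generates points $w^j\in C$ converging to $x^*$. In stage $j$, compute $w^j$ and apply $2^j$ steps $x\mapsto x^+$ to it. Use the resulting point as the output throughout stage $j+1$.

For large $j$ this point has $c\Delta\le2^{-2^{2^j}}$, and at most $2^{j+3}$ subproblems have been solved by the end of stage $j+1$. This proves (a). □

**Proof of (b)** Choose a closed ball $V$, with centre $y^0$, on which $F\ne0$ and $\min_VH>h$. Let $L$ be a Lipschitz constant of $F$ on $V$. All constants below depend only on $F$, $V$ and $h$.

For $y\in V$ and $\sigma>0$ define a norm and a box by
$$|v|_{y,\sigma}=\max\{\|v\|/\sigma,\ |\langle F(y),v\rangle|/\sigma^2\},\qquad B(y,\sigma)=\{x:|x-y|_{y,\sigma}\le1\}.$$
If $y,y'\in V$, $\|y-y'\|\le\sigma$ and $0<\delta\le1$, then
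$$|v|_{y,\sigma}\le(1+L)\,|v|_{y',\sigma}\le(1+L)\,\delta\,|v|_{y',\delta\sigma}. \tag{4.1}$$

We construct decreasing compact convex sets $D_k$, with $D_0=V$, and decreasing boxes $B_k=B(y^k,\sigma_k)$, with $\sigma_k=\sigma_0\beta^k$. They will satisfy:

1. $B_k\subset\operatorname{int}D_k$;
2. the first $k$ answers are the correct answers over $D_k$;
3. $\langle F(x),z^j-x\rangle\ge0$ for all $x\in B_k$ and all points $z^j$ among these answers;
4. $\|x-x^k\|\ge\sigma_k$ for all $x\in B_k$, if $k\ge1$.

This suffices. Let $x^*$ be the common point of the boxes, and put
$$C=\Big\{x\in\bigcap_kD_k:\ \langle F(x^*),x-x^*\rangle\ge0\Big\}.$$
Then $x^*$ solves VIP$(F,C)$. Every $z^j$ lies in $C$ by 2 and 3, so all answers are correct over $C$ by (R). Property 4 gives the asserted bound.

For small $\sigma_0$ the properties hold with $k=0$. Suppose that they hold for $k-1$. Write $D$, $B$, $y$ and $\sigma$ for the objects at that level, and $|\cdot|$ for $|\cdot|_{y,\sigma}$.

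*Step 1: a loop of halfspaces.* Let $d_1,d_2$ attain the maximum that defines $H(y)$. Since $H(y)>0$ and $K(y)$ is skew, they are orthonormal with respect to $S(y)$. Put
$$\varepsilon=\tfrac14\min\{\sqrt\mu,\,1/(1+L)\},\qquad t=\varepsilon\sigma,\qquad d(s)=d_1\cos s+d_2\sin s,$$
$$y(s)=y+td(s),\qquad \ell_s(x)=\langle F(y(s)),x-y(s)\rangle,\qquad D(s)=\{x\in D:\ell_s(x)\ge0\}.$$
Then $|y(s)-y|\le1/4$. By 1–3, the set $D(s)$ contains $y(s)$ and all points among the previous answers.

The vectors $d$ and $d'$ are orthogonal to $F(y)$, and
$$\langle F'(y)d,d\rangle=\langle F'(y)d',d'\rangle=1,\qquad\langle F'(y)d,d'\rangle=H(y).$$
With $F$, $F'$ and $F''$ evaluated at $y(s)$, we have
$$\dot\ell_s(x)=t\langle F'd',x-y(s)\rangle-t\langle F,d'\rangle,$$
$$\ddot\ell_s(x)=\langle t^2F''[d',d']-tF'd,\ x-y(s)\rangle-2t^2\langle F'd',d'\rangle+t\langle F,d\rangle .$$
Expanding at $y$, we find that if $\|x-y(s)\|\le\eta t$ with $0<\eta\le1$, then
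$$\dot\ell_s(x)=-t^2\big(H(y)+O(\eta+t)\big),\qquad\ddot\ell_s(x)=-t^2\big(1+O(\eta+t)\big).$$
We can therefore fix the constants $\eta$ and $\sigma_0$ so small that
$$|\dot\ell_s(x)|>h\,|\ddot\ell_s(x)|\quad\text{whenever }\|x-y(s)\|\le\eta t . \tag{4.2}$$
We also require that $(1+2L)\sigma_0\le\min_V\|F\|$.

*Step 2: choosing the answer.* Let $z(s)$ be the answer to the $k$-th subproblem over $D(s)$. We claim that, for some $s$, one of the following holds:

- (i) the answer is "infeasible";
- (ii) $\|z(s)-y(s)\|>\eta t$;
- (iii) $\|z(s)-y(s)\|\le\eta t$, and $z(s)$ is also the answer over $D$.

Suppose not. Then every $z(s)$ is a point within $\eta t$ of $y(s)$. Also $\ell_s(z(s))=0$, since an inactive constraint could be dropped, giving (iii). By (4.1), $|z(s)-y(s)|\le(1+L)\varepsilon\le1/4$. Hence $z(s)\in B\subset\operatorname{int}D$.

For a subproblem of type (V), it follows that $z(s)$ solves VIP$(G_k,\{\ell_s=0\})$. It does not solve VIP$(G_k,\mathbb R^n)$, because (iii) fails. Lemma 1.2 with $E=\mathbb R^n$ now contradicts (4.2).

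For type (M), minimize $f_k$ over the compact set $\bigcup_sD(s)$. The minimum is attained at some $z(s)$. By (4.2), $\dot\ell_s(z(s))\ne0$, so $\ell_{s'}(z(s))>0$ for some $s'$. Then $z(s')=z(s)$, which contradicts $\ell_{s'}(z(s'))=0$. The claim is proved.

Fix such an $s$ and give the answer $z=z(s)$. Put $D_k=D(s)$ in cases (i) and (ii), and $D_k=D$ in case (iii). Property 2 then holds by (R).

*Step 3: a point that can still be the solution.* For $x\in B$ define
$$\chi(x)=\frac{\ell_s(x)}{\sigma^2},\qquad\psi(x)=\frac{\langle F(x),z-x\rangle}{\sigma(\sigma+\|z-y\|)} .$$
We need $\chi>0$ on the next box in cases (i) and (ii), and $\psi>0$ on it in cases (ii) and (iii). Call these the *required* functions.

Both functions are $(1+2L)$-Lipschitz on $B$ in the norm $|\cdot|$. This follows from (4.1) and the identity
$$\langle F(x'),z-x'\rangle-\langle F(x),z-x\rangle=\langle F(x')-F(x),z-x'\rangle-\langle F(x),x'-x\rangle .$$
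Let $v=\sigma^2F(y(s))/\|F(y(s))\|^2$. Then $|v|\le1+L$, and adding $\delta v$ to $x$ increases $\chi$ by $\delta$. We now find $\hat x$ with $|\hat x-y|\le3/4$ at which the required functions exceed a positive constant.

In case (i), take $\hat x=y(s)+\delta v$ with $\delta=1/(4(1+L))$.

In case (iii), take $\hat x=y(s)-\delta v$ with the same $\delta$. Both $z$ and $\hat x$ lie within $\sigma/2$ of $y$, and $\ell_s(z)\ge0$. Hence
$$\langle F(\hat x),z-\hat x\rangle\ge\delta\sigma^2-L\delta\|v\|\sigma\ge\delta\sigma^2/2,$$
and $\psi(\hat x)\ge\delta/3$.

In case (ii), put $Z=\|z-y(s)\|$, $u=(z-y(s))/Z$ and $\tau=\eta t/2<Z/2$. Note that $\langle F(y(s)),u\rangle\ge0$. If $\langle F(y(s)),u\rangle>\tau$, let $\tilde x=y(s)$, so that $\langle F(\tilde x),z-\tilde x\rangle\ge\tau Z$. Otherwise let $\tilde x=y(s)+\tau u$. Then $|\tilde x-y(s)|\le1/4$ by (4.1), and strong monotonicity gives
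$$\langle F(\tilde x),z-\tilde x\rangle=(Z-\tau)\langle F(\tilde x),u\rangle\ge\mu\tau Z/2 .$$
In both subcases $|\tilde x-y|\le1/2$ and $\chi(\tilde x)\ge0$. Since
$$\sigma+\|z-y\|\le2\sigma+Z\le(1+2/(\eta\varepsilon))Z,$$
the value $\psi(\tilde x)$ exceeds a positive constant. Take $\hat x=\tilde x+\delta'v$ with a sufficiently small constant $\delta'>0$.

*Step 4: the next box.* By the Lipschitz property, there is a constant $\delta_1\in(0,1/4]$ such that the required functions are positive on
$$Q=\{x:|x-\hat x|\le\delta_1\}\subset B .$$
The two points $\hat x\pm\frac12\delta_1\sigma d_1/\|d_1\|$ are at $|\cdot|$-distance $\delta_1/2$ from $\hat x$. One of them is at Euclidean distance at least $\delta_1\sigma/2$ from the output $x^k$. Call it $y^k$, and set $\beta=\delta_1/(4(1+L))$.

By (4.1), the box $B_k=B(y^k,\beta\sigma)$ lies in $Q$, which gives properties 1 and 3. Its points are at distance at least $(\delta_1/2-\beta)\sigma\ge\beta\sigma$ from $x^k$, which gives property 4. □

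Suppose that $F(x)=Mx+q$ with $M$ positive definite, and that $n\ge3$. Then $F$ takes every value, and any two vectors have a common nonzero normal. Hence $H_F=\operatorname{as}(F)$. For such problems, superlinear convergence on all closed convex sets is impossible under any bound on the asymmetry of the subproblems that is smaller than the asymmetry of the problem itself.

This applies to the Josephy–Newton method for nonsymmetric $M$ whenever its regularization parameter stays bounded away from zero. It also applies to the minimization method of [15], for every choice of its parameters. In that sense, the reservation about the minimization method at the end of [15, Section 4] is justified. For $n\le2$ we have $H_F=0$, and there is no obstruction.

## 5 CONCLUDING REMARKS

For deterministic methods that reach the feasible set only through subproblems, we found the exact worst-case relation between the asymmetry of the subproblems and the linear rate of convergence. For each strongly monotone $C^2$ mapping, we also found the least asymmetry that permits R-superlinear convergence on all closed convex sets.

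The set constructed in Theorem 3(b) need not be polyhedral or smooth, so faster methods for special classes of sets are not excluded. For nonlinear subproblems our proofs use inequality (1.2) along whole curves. We do not know whether the same bounds hold if only the asymmetry of each Jacobian $G_k'(x)$ is restricted, or if the choice of nonsymmetric subproblems is randomized.

## References

[1] M. Aghassi, D. Bertsimas, and G. Perakis. Solving asymmetric variational inequalities via convex optimization. *Operations Research Letters*, 34:481–490, 2006.

[2] S. Dafermos. An iterative scheme for variational inequalities. *Mathematical Programming*, 26:40–47, 1983.

[3] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer, New York, 2003.

[4] M. C. Ferris and O. L. Mangasarian. Error bounds and strong upper semicontinuity for monotone affine variational inequalities. *Annals of Operations Research*, 47:293–305, 1993.

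[5] P. Giselsson. Tight global linear convergence rate bounds for Douglas–Rachford splitting. *Journal of Fixed Point Theory and Applications*, 19:2241–2270, 2017.

[6] Y. Han, F. Guan, K. Lv, Y. Bai, and J. Yuan. An exchange law and the cost of unknown angles for Douglas–Rachford projection oracles. Preprint, arXiv:2612.48343.

[7] L. Hurwicz and M. K. Richter. Ville axioms and consumer theory. *Econometrica*, 47:603–619, 1979.

[8] D. Kim. Accelerated proximal point method for maximally monotone operators. *Mathematical Programming*, 190:57–87, 2021.

[9] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16:964–979, 1979.

[10] A. Nagel, E. M. Stein, and S. Wainger. Balls and metrics defined by vector fields I: Basic properties. *Acta Mathematica*, 155:103–147, 1985.

[11] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York, 1983.

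[12] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 185:1–35, 2021.

[13] J.-S. Pang and D. Chan. Iterative methods for variational and complementarity problems. *Mathematical Programming*, 24:284–313, 1982.

[14] J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of the 39th International Conference on Machine Learning*, 2022.

[15] M. V. Solodov. A class of globally convergent algorithms for pseudomonotone variational inequalities. In M. C. Ferris, O. L. Mangasarian, and J.-S. Pang, editors, *Complementarity: Applications, Algorithms and Extensions*, Chapter 14. Kluwer Academic Publishers, 2001.

[16] J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain.* American Mathematical Society, 1935.

[17] J. Zhang, M. Hong, and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Mathematical Programming*, 194:901–935, 2022.
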